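# Integrative Learning of Individualized Treatment Rules with Randomly Assigned Treatment Roles: A Sharp Threshold at Half of the Optimal Benefit

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials that share a comparator can be combined to learn individualized treatment rules (ITRs), but existing guarantees of improvement assume that their optimal rules resemble one another. We determine what can be guaranteed without this assumption when $K+1$ treatments are assigned at random to the roles of comparator and alternatives. We assume bounded outcomes, one population with density bounded below on $[0,1]^p$, and consistent $\beta$-Hölder treatment contrasts with $\beta\le1$. If the average optimal benefit is at least a small number $\Delta$, separate learning needs of order $n_0=\Delta^{-2-p/\beta}$ patients to guarantee any fixed fraction $\rho\in(0,1)$ of it. With $2\le K\le n_0/2$ trials of equal size, the minimax number of patients per trial has order $n_0/K$ for $\rho<1/2$, order $n_0K^{-(4\beta+p)/(6\beta+2p)}$ for $\rho=1/2$, and order $n_0$ for $\rho>1/2$. We also consider a target trial of $rn_0$ patients, $\Delta\lesssim r\le1$, assisted by sufficiently large external trials. The best guaranteed fraction exceeds one half by $\exp\{-\Theta(1/r)\}$ with one external trial and by $\Theta(\sqrt r)$ with two.

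## 1 Introduction

Patients with depression respond to the same drug in very different ways, and a single randomized trial is seldom large enough to say who should receive which drug. Many trials, however, have one arm in common. A patient who does unusually well on that arm will tend to favor it in every comparison, so each trial may carry information about the individualized treatment rules (ITRs) of the others.

Bian et al. (2026) exploit this idea by penalizing disagreement between the ITRs of two trials, building on Gao et al. (2024) and Qiu et al. (2024). Their excess risk bound is the smaller of a kernel learning bound and a bound governed by the excess risk of the external rule. It gives an improved rate when the external rule coincides with the optimal target rule. Yet two optimal rules agree only for patients whose best or worst treatment is the comparator, and among three distinct treatments one is always in the middle.

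Nonparametric transfer learning also draws its gains from an assumed relation between studies. Examples are a relative signal exponent (Cai and Wei, 2021), transfer functions (Reeve et al., 2021), and a small ambiguity level (Fan et al., 2023). Wang and Ning (2025) and Chen and Feng (2026) give recent variants. Gupta and Kallus (2022) show that pooling can help unrelated decision problems, and Koch et al. (2026) study policy learning with weak signals. To our knowledge, no minimax result quantifies the value of a shared arm by itself.

In this paper, we place no restriction on the rankings or the similarity of the treatments, and we average over which treatment plays which role. For smooth contrasts in a common population, we prove that half of the optimal benefit is a sharp threshold. Any smaller fraction can be learned at the pooled sample size. For any fixed larger fraction, no amount of external data reduces the order of the target sample size. We also find the rates near the threshold, which differ for two, three, and many studies.

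Averaging over roles is in the tradition of compound decision theory (Robbins, 1951). The number one half has a precedent in random-effects network meta-analysis, where contrasts that share an arm have correlation $1/2$ under equal heterogeneity variances (Higgins and Whitehead, 1996). Our Proposition 1 is an elementary analogue for decision rules. The main contribution is to show how far any procedure can go beyond it.

Section 2 defines the criterion and three procedures. Section 3 states the results, Section 4 gives the least favorable examples, and Section 5 discusses limitations. Conditions and proofs are in Appendices A and B.

## 2 Methods

### 2.1 Notation and Objective

There are $K\ge2$ studies and $M=K+1$ treatments. Treatment $i$ has effect function $\mu_i$ on $[0,1]^p$, and $\tau_{ij}=\mu_i-\mu_j$. A trial of $i$ against $j$ records tailoring variables $X\sim P_X$, an assignment $T$ (coded $1$ for $i$ and $-1$ for $j$), and an outcome $R\in[0,1]$. Its conditional treatment effect is $\tau_{ij}$, and its main effect is unrestricted. Conditions (C1)–(C3) in Appendix A require balanced randomization, a density of at least $c_0$, and $\beta$-Hölder contrasts with $0<\beta\le1$.

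An ITR is a function $d:[0,1]^p\to[-1,1]$ that assigns $T=1$ with probability $(1+d)/2$. Its *benefit* (Qiu et al., 2018) is its value minus the value of $-d$. The benefit and its maximum are
$$B_{ij}(d)=\int\tau_{ij}\,d\ \mathrm dP_X,\qquad B^*_{ij}=\int|\tau_{ij}|\,\mathrm dP_X .$$
The excess risk of $d$ is $\{B^*_{ij}-B_{ij}(d)\}/2$.

Let $(I_0,\dots,I_K)$ be a uniformly random ordering of the treatments. Study $k$ compares the comparator $I_0$ with $I_k$ in $n_k$ patients. Study 1 is the target, and we write $n=n_1$ and $n_+=\sum_{k=1}^K n_k$. A procedure $\hat d$ may use the roles, all individual-level data, and external randomization. Averaging over all of these, put
$$\bar B(\hat d)=\mathbb E\,B_{I_0I_1}(\hat d),\qquad \bar B^*=\mathbb E\,B^*_{I_0I_1}.$$
Our objective is the *best guaranteed fraction*
$$\Psi=\sup_{\hat d}\ \inf\big\{\bar B(\hat d)/\bar B^*:\ \text{models satisfying (C1)–(C3) with }\bar B^*\ge\Delta\big\}.$$
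Some averaging is necessary. With fixed roles, every external contrast could be zero whatever the target contrast is, and borrowing would be useless.

Throughout, let
$$\nu=\frac{\beta}{2\beta+p},\qquad \gamma=\frac{\beta}{4\beta+p},\qquad n_0=\Delta^{-1/\nu},\qquad r=\frac n{n_0}.$$
Positive constants $c,C,\Delta_0$, and those implied by $\asymp$, depend only on $(\beta,p,c_0)$ unless stated otherwise. In particular, they do not depend on $K$.

### 2.2 Integrative Learning

For each patient, draw $R'\sim\text{Bernoulli}(R)$ and set $W=T(2R'-1)$. Then $W=\pm1$, and $\mathbb E(W\mid X)$ is the contrast of that patient's trial. A *grid of side $h$* partitions $[0,1]^p$ into equal cubes, where $h\le1$ is always a power of two. We use two statistics computed from $m$ patients of one study.

* The *separate rule* $\tilde d$ uses the largest side $h\le m^{-1/(2\beta+p)}$. On each cell it equals the sign of the sum of the $W$'s, with ties decided by a fair coin.
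* The *score at resolution $t\le1$* uses the largest side with $h^\beta\le t$. Let $\ell$ be the largest odd integer not exceeding $c_0mh^p$. Then $S(x)$ is the sum of the first $\ell$ values of $W$ in the cell of $x$, and $S(x)=0$ if that cell has fewer than $\ell$ patients. If $c_0mh^p<1$, we call the score *degenerate* and set $S\equiv0$. The *vote* is $V=\operatorname{sign}S$, with $\operatorname{sign}0=0$.

**Algorithm 1 (two studies).** Compute $\tilde d_2$ from Study 2, and compute $S$ from Study 1 at resolution $t=\Delta/24$. Return $-\tilde d_2(x)$ where $-\tilde d_2(x)S(x)\ge8/t$, and $\tilde d_2(x)$ elsewhere.

**Algorithm 2 (three studies).** Compute $\tilde d_2$ and $\tilde d_3$ from Studies 2 and 3. Follow them where they agree. Elsewhere, follow the vote of Study 1 at resolution $t=\Delta/144$.

**Algorithm 3 ($K$ studies of size $n$).**

1. Take two disjoint samples of size $m=\lfloor n/2\rfloor$ from each study. From the first sample of Study $k$, compute its vote $V_k$ at resolution $t=\Delta r^{-\gamma}/18$.
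2. Take the coarsest grid that refines the grid of the votes and has side at most $(Km)^{-1/(2\beta+p)}$.
3. Consider three candidates for $(d_1,\dots,d_K)$, namely $(1,\dots,1)$, $(-1,\dots,-1)$, and $(V_1,\dots,V_K)$. On each cell, select the candidate that maximizes the sum of $Wd_k(X)$ over the second samples of all studies $k$. Break ties in a fixed order.

Algorithm 1 is a histogram analogue of the fusion penalty. It has the form of the transfer-around-boundary rule of Fan et al. (2023), with a different threshold. Algorithm 3 decides locally whether to borrow, in the spirit of the covariate-dependent penalty suggested by Bian et al. (2026).

## 3 Theoretical Results

All results assume (C1)–(C3) and $0<\Delta\le\Delta_0$. We begin with two benchmarks.

**Proposition 1.** *Let $d_{ij}$, $i\ne j$, be possibly random ITRs, independent of the roles, with $\mathbb E\,d_{ji}(x)=-\mathbb E\,d_{ij}(x)$ for all $x$. Then*
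$$\mathbb E\,B_{I_0I_1}(d_{I_0I_2})=\tfrac12\,\mathbb E\,B_{I_0I_2}(d_{I_0I_2}).$$
*In particular, using the optimal rule of Study 2 in Study 1 gives average benefit exactly $\bar B^*/2$.*

**Proposition 2.** *For all sample sizes, $1-Cr^{-\nu}\le\Psi\le C(n_+/n_0)^{1/2}$. The separate rule attains the left bound. No procedure that uses only Study 1 guarantees a fraction above $C\sqrt r$.*

Thus $n_0$ is the order of the sample size that separate learning requires, and small $r$ describes an underpowered trial. Our first theorem concerns the two-study design of Bian et al. (2026).

**Theorem 1.** *Let $K=2$, $n_2=N\ge n_0$, and $C\Delta\le r\le1$. Then*
$$\frac12+ce^{-C/r}-C\Big(\frac N{n_0}\Big)^{-\nu}\ \le\ \Psi\ \le\ \frac12+Ce^{-c/r}-c\Big(\frac N{n_0}\Big)^{-\nu},$$
*and Algorithm 1 attains the left bound. Even if the contrast of Study 2 is disclosed, no procedure guarantees more than $1/2+Ce^{-c/r}$.*

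The bound $\mathcal B_2$ of Bian et al. (2026) contains the excess risk of the external rule. By Proposition 1, this term averages to $\bar B^*/4$ when that rule is optimal for its own study. Theorem 1 shows that no method, including their IntLS and IntLF, can guarantee an average excess risk below $(1/4-Ce^{-c/r})\bar B^*$. With an underpowered target, simply copying the external rule is therefore optimal up to an exponentially small term. A third study removes this barrier.

**Theorem 2.** *Let $K=3$, $n_2=n_3=N\ge n_0$, and $C\Delta^2\le r\le1$. Then*
$$\frac12+c\sqrt r-C\Big(\frac N{n_0}\Big)^{-\nu}\ \le\ \Psi\ \le\ \frac12+C\sqrt r-c\Big(\frac N{n_0}\Big)^{-\nu},$$
*and Algorithm 2 attains the left bound.*

With many studies the exponent improves again, and none of the studies needs to be large.

**Theorem 3.** *(a) Let $2\le K\le n_0/2$, let every study have size $n$, and let $1/K\le r\le1$. Then*
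$$\frac12+cr^{\gamma}-C(Kr)^{-\nu}\ \le\ \Psi\ \le\ \frac12+Cr^{\gamma}-c(Kr)^{-\nu},$$
*and Algorithm 3 attains the left bound.*

*(b) For any $K\ge2$, any external sample sizes, and $1\le n\le n_0$, no procedure guarantees more than $1/2+Cr^\gamma$, even if all external contrasts are disclosed.*

Each two-sided bound determines the sign and order of $\Psi-1/2$, except where its two correction terms have the same order. That crossing gives the sample size at the threshold.

**Corollary 1.** *Fix $\rho\in(0,1)$ and let $2\le K\le n_0/2$. The smallest common study size $n^*$ for which $\Psi\ge\rho$ satisfies*
$$n^*\asymp\begin{cases}n_0\,K^{-1},&\rho<1/2,\\[2pt] n_0\,K^{-(4\beta+p)/(6\beta+2p)},&\rho=1/2,\\[2pt] n_0,&\rho>1/2,\end{cases}$$
*where the constants may also depend on $\rho$.*

If the treatments are pairwise distinguishable, a guarantee remains when the comparator is not random.

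**Corollary 2.** *In the setting of Theorem 3(a), suppose that $B^*_{ij}\ge\Delta$ for all $i\ne j$. For every choice of comparator but at most one, the expected benefit of Algorithm 3, averaged over the $K$ studies, is at least $\Delta\{1/2-C(Kr)^{-\nu}\}$.*

## 4 Least Favorable Examples

The impossibility bounds divide the population into small subgroups. In each subgroup, the treatment effects are proportional to an independent exchangeable vector $\xi\in\{-1,0,1\}^M$. We index its coordinates by role, so that Study $k$ has contrast proportional to $\xi_0-\xi_k$.

**Example 1 (evenly spaced treatments).** Let $M=3$, and let $\xi$ be a random permutation of $(-1,0,1)$. If the external contrast is $1$, the target contrast is $2$ or $-1$ with equal probability. Overruling the external rule then requires a likelihood ratio above $2$, which an underpowered trial produces with exponentially small probability.

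**Example 2 (rare responses).** Choose $J$ coordinates uniformly, where $1\le J\le M/2$. Give them independent random signs, and set the others to zero. When $\varepsilon=J/M$ is small, about half of the benefit comes from unusual responses to the comparator, which all studies see. The rest comes from unusual responses to the alternative, which only one study sees.

Overlap between these two groups adds at most order $\varepsilon$ to the attainable fraction. Rarer responses must be larger, of size $\Delta/\varepsilon$, and the target trial's signal-to-noise ratio is then of order $(r\varepsilon^{-1/\nu})^{1/2}$. The two terms balance at $\varepsilon=r^\gamma$.

**Example 3 (faint effects).** Let $\xi$ be uniform on the vectors in $\{-1,1\}^M$ with $|\sum_i\xi_i|\le1$. At a small multiple of the height $n_+^{-\nu}$, even the pooled data recover little of this benefit. This accounts for the negative terms in Theorems 1–3.

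## 5 Discussion

When roles are random and the treatments are otherwise unrelated, a shared comparator supplies half of the benefit of personalization. Guaranteeing a fixed larger share requires either a target trial as large, in order, as separate learning needs, or further assumptions such as agreement of the optimal rules.

Several restrictions remain. Random roles are more plausible for competing active drugs than for a placebo comparator, and Corollary 2 addresses this only in part. The procedures use $\beta$, $c_0$, and $\Delta$. The impossibility proofs let main effects vary between trials, as they do in the simulations of Bian et al. (2026). We work with Hölder classes in place of their regularity conditions, and we do not claim that their kernel estimators attain our guarantees. Smoothness $\beta>1$ and covariate shift are not covered.

## Appendix A: Conditions

A model specifies $P_X$, the functions $\mu_i$, and a law for $(X,T,R)$ for each ordered pair $i\ne j$.

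**(C1)** Given the roles, the studies are independent samples of i.i.d. patients. In each, $X\sim P_X$, $T$ is a fair sign independent of $X$, and $R\in[0,1]$. The law $P_X$ has a density of at least $c_0\in(0,1]$ on $[0,1]^p$.

**(C2)** In a trial of $i$ against $j$, the conditional treatment effect is $\mathbb E(R\mid X,T=1)-\mathbb E(R\mid X,T=-1)=\tau_{ij}(X)$.

**(C3)** For a fixed $\beta\in(0,1]$ and all $i,j,x,x'$, we have $|\tau_{ij}(x)-\tau_{ij}(x')|\le\|x-x'\|_\infty^\beta$.

## Appendix B: Proofs

Integrals are with respect to $P_X$. Put $D(x)=(MK)^{-1}\sum_{i\ne j}|\tau_{ij}(x)|$, so that $\bar B^*=\int D$. We use the fact that a binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980).

### B.1 Preliminary Results

**Proof of Proposition 1.** For distinct $i,j,k$,
$$\mathbb EB_{ik}(d_{ij})+\mathbb EB_{jk}(d_{ji})=\int(\tau_{ik}-\tau_{jk})\,\mathbb Ed_{ij}=\mathbb EB_{ij}(d_{ij}).$$
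Average over ordered triples. ∎

**Lemma 1.** *Take $K\ge1$ independent samples of size $m$, with contrasts $\tau_1,\dots,\tau_K$. Fix at most three candidates $(g_{a1},\dots,g_{aK})$ whose entries are ITRs that are constant on the cells of a grid of side $h$. Select among them as in step 3 of Algorithm 3, with any tie-breaking. With $F_a=K^{-1}\sum_k\tau_kg_{ak}$, the selected rules satisfy*
$$\mathbb E\,\frac1K\sum_k\int\tau_k\hat d_k\ \ge\ \int\max_aF_a-2h^\beta-6(Kmh^p)^{-1/2}.$$

*Proof.* On a cell $Q$, the criterion of candidate $a$, divided by $Km$, has mean $\int_QF_a$ and variance at most $P_X(Q)/(Km)$. Selection loses at most twice the largest estimation error, so its expected loss is at most $6\{P_X(Q)/(Km)\}^{1/2}$. Each $F_a$ varies by at most $h^\beta$ on $Q$. Hence $\max_a\int_QF_a\ge\int_Q\max_aF_a-2h^\beta P_X(Q)$. Sum over the $h^{-p}$ cells and apply the Cauchy–Schwarz inequality. ∎

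Taking one sample of size $N$ and the candidates $\pm1$ gives
$$\mathbb EB_{ij}(\tilde d_{ij})\ge B^*_{ij}-CN^{-\nu}.\tag{1}$$
Since $n_0^{-\nu}=\Delta$, the case $N=n$ proves the left bound in Proposition 2. Moreover, $\tilde d_{ji}$ has the same law as $-\tilde d_{ij}$. By Proposition 1, the separate rule of any external study $k$ of size $N$ satisfies
$$\bar B^*/2-CN^{-\nu}\le\bar B(\tilde d_k)\le\bar B^*/2.\tag{2}$$

Next, consider a nondegenerate score from a study with contrast $\tau$. Its construction gives
$$c\,mt^{1/\nu}\le\ell t^2\le mt^{1/\nu}.\tag{3}$$
The cell of $x$ contains at least $\ell$ patients with probability at least $1/2$. Given this event, $S(x)$ is a sum of $\ell$ independent signs whose common mean is within $t$ of $\tau(x)$.

**Lemma 2.** *Suppose $mt^{1/\nu}\le1$. There is a number $0\le\omega\le(mt^{1/\nu})^{1/2}$, not depending on the model, such that for all $x$,*
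$$\tau(x)\,\mathbb EV(x)\ge\frac\omega2\Big\{|\tau(x)|-3\min(|\tau(x)|,2t)\Big\}.$$
*If the score is nondegenerate, then $\omega\ge c(mt^{1/\nu})^{1/2}$.*

*Proof.* For a degenerate score take $\omega=0$. Otherwise, let $a(\theta)$ be the expected sign of a sum of $\ell=2k+1$ independent signs with mean $\theta$. This function is odd, and
$$a'(\theta)=\ell\binom{2k}k4^{-k}(1-\theta^2)^k,\qquad \frac1{2\sqrt\ell}\le\binom{2k}k4^{-k}\le\frac1{\sqrt\ell}.$$
Since $\ell t^2\le1$, the number $\omega=a(t)$ lies in $[t\sqrt\ell/4,\ t\sqrt\ell]$, and (3) gives the stated bounds. If $|\tau(x)|\ge2t$, monotonicity of $a$ gives $\tau\,\mathbb EV\ge\omega|\tau|/2$. Otherwise it gives $\tau\,\mathbb EV\ge-\omega|\tau|$. ∎

The next inequality is the key step for many studies. Wherever pooling earns little more than half of the benefit, the votes of the individual studies supply an additional gain.

**Lemma 3.** *Fix $x$, $t>0$, and $\omega\ge0$. Define*
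$$u_i=\frac1K\sum_{j\ne i}\tau_{ij},\qquad o_i=\frac\omega{2K}\sum_{j\ne i}\big\{|\tau_{ij}|-3\min(|\tau_{ij}|,2t)\big\}.$$
*Then*
$$\frac1M\sum_i\max(|u_i|,o_i)\ge\frac D2+\frac{\omega(D-9\omega t)}{128}.$$

*Proof.* Let $v_i=\mu_i-M^{-1}\sum_j\mu_j$, so that $u_i=Mv_i/K$. Write $i\sim j$ if $v_i$ and $v_j$ are both negative or both nonnegative, including the case $i=j$. Sum the identity
$$|v_i-v_j|=|v_i|+|v_j|-2\min(|v_i|,|v_j|)\,\mathbb 1\{i\sim j\}$$
over all ordered pairs to obtain
$$\frac1M\sum_i|u_i|=\frac D2+\Lambda,\qquad\Lambda=\frac1{MK}\sum_{i\sim j}\min(|v_i|,|v_j|).$$

We bound $\Lambda$ from below in two ways. First, put $w_i=\min(|v_i|,2t)$ and $D_t=(MK)^{-1}\sum_{i\ne j}\min(|\tau_{ij}|,2t)$. Then $D_t\le2M^{-1}\sum_iw_i$ and $\min(|v_i|,|v_j|)\ge w_iw_j/(2t)$. Since there are at most two sign classes,
$$\Lambda\ge\frac{(\sum_iw_i)^2}{4tMK}\ge\frac{D_t^2}{16t}.$$

Second, let $\mathcal I$ index the $\lceil M/2\rceil$ smallest values of $|v_i|$, and let $z$ be the largest of those values. At least $M/2$ indices have $|v_i|\ge z$. They form at least $M^2/8$ ordered pairs with $i\sim j$. Thus $\Lambda\ge zM/(8K)$, and so $|u_i|\le8\Lambda$ for $i\in\mathcal I$.

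The triangle inequality through $\mu_i$ gives $K^{-1}\sum_{j\ne i}|\tau_{ij}|\ge D/2$ for every $i$. Hence $M^{-1}\sum_{i\in\mathcal I}o_i\ge\omega D/8-3\omega D_t/2$. Use $\max(|u_i|,o_i)\ge|u_i|+(o_i-|u_i|)/16$ on $\mathcal I$, and $\max(|u_i|,o_i)\ge|u_i|$ elsewhere. The average in the lemma is then at least
$$\frac D2+\frac\Lambda2+\frac{\omega D}{128}-\frac{3\omega D_t}{32}\ \ge\ \frac D2+\frac{\omega D}{128}+\frac{D_t^2/t-3\omega D_t}{32}.$$
The last fraction is at least $-9\omega^2t/128$. ∎

### B.2 Guarantees for the Three Algorithms

**Left bound in Theorem 1.** Here $nh^p\asymp r/\Delta^2$. When $r\ge C\Delta$ with $C$ large, the score is nondegenerate, $\ell t\ge10$, and $cr\le\ell t^2\le1$.

Let $b=8/t$, and let $q(\theta)$ be the probability that a sum of $\ell$ independent signs with mean $\theta$ is at least $b$. The function $q$ is nondecreasing. For a sequence with sum $s\ge b$, the likelihood ratio of mean $2t$ to mean $t$ is
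$$\Big(\frac{1-4t^2}{1-t^2}\Big)^{\ell/2}e^{s(\operatorname{artanh}2t-\operatorname{artanh}t)}\ge e^{-4\ell t^2+bt}\ge e^4.$$
Hence $q(2t)\ge32q(t)$.

For $\theta=(b+2)/\ell\le10/(\ell t)\le1$, the binomial fact gives $q(\theta)\ge1/2$. The Cauchy–Schwarz inequality gives $q(\theta)^2\le q(0)(1+\theta^2)^\ell$. Therefore
$$q(2t)\ge q(0)\ge\tfrac14e^{-100/(\ell t^2)}\ge\tfrac14e^{-C/r}.$$

Condition on the roles and on $\tilde d_2$, and put $y=-\tilde d_2\tau_{I_0I_1}$. Reversing $\tilde d_2$ at $x$ changes the integrand of the benefit by $2y(x)$. A reversal has probability at least $q(2t)/2$ where $y\ge3t$, and at most $q(t)$ where $y\le0$. By (2),
$$\mathbb E\int y\,\mathbb 1\{y\ge3t\}\ \ge\ \mathbb E\int\max(y,0)-3t=\frac{\bar B^*-\bar B(\tilde d_2)}2-\frac\Delta8\ \ge\ \frac{\bar B^*}8.$$
It follows that
$$\bar B(\hat d)-\bar B(\tilde d_2)\ge\{q(2t)/8-2q(t)\}\bar B^*\ge q(2t)\bar B^*/16.$$
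Apply (2) again and divide by $\bar B^*\ge\Delta$. ∎

**Left bound in Theorem 2.** The condition $r\ge C\Delta^2$ makes the score nondegenerate, so $c\sqrt r\le\omega\le1$. The rule is $\hat d=(\tilde d_2+\tilde d_3)/2+V\,\mathbb 1\{\tilde d_2\ne\tilde d_3\}$. By (2), Lemma 2, and independence of the studies,
$$\bar B(\hat d)\ge\frac{\bar B^*}2-CN^{-\nu}+\frac\omega2(H-6t),\qquad H=\mathbb E\int|\tau_{I_0I_1}|\,\mathbb 1\{\tilde d_2\ne\tilde d_3\}.$$

To bound $H$, generate independent separate rules from $N$ patients for all six unordered pairs, set $\tilde d_{ji}=-\tilde d_{ij}$, and then draw the roles. This leaves the joint law of the roles and $(\tilde d_2,\tilde d_3)$ unchanged. Fix $x$. Let $\eta(x)$ be the largest $|\tau_{ij}|$ among pairs with $\tau_{ij}\tilde d_{ij}<0$, or zero if there is no such pair. By (1), $\mathbb E\int\eta\le CN^{-\nu}$.

Any three treatments can be labeled $i,j,l$ so that $\tilde d_{ij}=1$ and $\tilde d_{il}=-1$, because every tournament on three vertices has a directed path through all of them. Then $\mu_j-\eta\le\mu_i\le\mu_l+\eta$, so $\mu_i$ is within $\eta$ of the median of the three effects.

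Order the four effects as $\mu_{(1)}\le\dots\le\mu_{(4)}$. If $I_1$ is the top treatment, some choice of $I_0$ therefore gives $\tilde d_2\ne\tilde d_3$ and $|\tau_{I_0I_1}|\ge\mu_{(4)}-\mu_{(2)}-\eta$. If $I_1$ is the bottom treatment, some choice gives disagreement and $|\tau_{I_0I_1}|\ge\mu_{(3)}-\mu_{(1)}-\eta$. Each ordered pair $(I_0,I_1)$ has probability $1/12$, and the two bounds sum to at least $D-2\eta$.

Hence $H\ge\bar B^*/12-CN^{-\nu}$. Since $6t\le\bar B^*/24$, we obtain $\bar B(\hat d)\ge(1/2+\omega/48)\bar B^*-CN^{-\nu}$. ∎

**Left bound in Theorem 3(a).** The assumptions give $n\ge2$. Since $1-\gamma/\nu=2\gamma$ and $r\ge1/n_0$, we have $t\le\Delta^{2\gamma}\le1$ and $cr^{2\gamma}\le mt^{1/\nu}\le r^{2\gamma}$. Lemma 2 gives $\omega\le r^\gamma$, and thus $9\omega t\le\Delta/2$. Because $t\ge\Delta/18$ and $Kn\ge n_0$, the grid in step 2 has side of order $(Kn)^{-1/(2\beta+p)}$.

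Condition on the roles, with $I_0=i$. Apply Lemma 1 given the votes, and then apply Jensen's inequality and Lemma 2. This yields
$$\mathbb E\Big\{\frac1K\sum_kB_{iI_k}(\hat d_k)\ \Big|\ \text{roles}\Big\}\ge\int\max(|u_i|,o_i)-C(Kn)^{-\nu}.\tag{4}$$
The algorithm treats the studies symmetrically, so the left side averages to $\bar B(\hat d_1)$. Lemma 3 now gives
$$\bar B(\hat d_1)\ge(1/2+\omega/256)\bar B^*-C\Delta(Kr)^{-\nu}.$$

If the score is nondegenerate, then $\omega\ge cr^\gamma$ and the proof is complete. Otherwise, $mt^{p/\beta}\asymp r^{4\gamma}/\Delta^2$ is bounded, so $r^{2\gamma}\le C\Delta$. Since $K\le n_0$ and $\gamma<\nu$,
$$(Kr)^{-\nu}\ge\Delta r^{-\nu}\ge cr^{2\gamma-\nu}\ge cr^\gamma.$$
The asserted bound then follows by enlarging $C$. ∎

### B.3 Impossibility Bounds

We use the standard device of independent bumps (see Audibert and Tsybakov, 2007), with the coefficient laws of Section 4.

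**Construction.** Let $P_X$ be uniform. In a trial of $i$ against $j$, let $R$ be Bernoulli with mean $\{1+T\tau_{ij}(X)\}/2$. Then $W=T(2R-1)$ has conditional mean $\tau_{ij}(X)$, and $T$ is independent of $(X,W)$. So the pairs $(X,W)$ carry all the information.

Split the cube into the halves $\mathcal X_1=\{x_1<1/2\}$ and $\mathcal X_2=\{x_1\ge1/2\}$. To *fill a half at height $t\le1/8$*, tile it with cubes of side $h$, the smallest power of two with $h^\beta\ge4t$. On each cube $Q$, set
$$\mu_i(x)=t\,\xi_{iQ}\,\varphi_Q(x),\qquad\varphi_Q(x)=\{\operatorname{dist}_\infty(x,\partial Q)/h\}^\beta,$$
with the vectors $\xi_Q$ drawn independently. On an unfilled half, all effects are zero.

Every contrast is bounded by $1/4$, has Hölder constant at most $1/2$ on each cube, and vanishes on the boundaries of the cubes. Thus (C1)–(C3) hold. The number $a_0=\sum_Q\int_Q\varphi_Q$, summed over one half, lies in $(0,1)$ and depends only on $\beta$ and $p$.

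By exchangeability, the following bounds are the same for every assignment of roles. Fix one assignment and index the treatments by role. Also fix $x\in Q$ and the coefficients outside $Q$.

Suppose that changing $\xi_Q$ affects only studies that contain $m$ patients in total. Signs with means $\theta,\theta'\in[-1/4,1/4]$ have Kullback–Leibler divergence at most $2(\theta-\theta')^2$. The two data laws therefore have divergence at most $Cmt^2h^p\le Cmt^{1/\nu}$. By Pinsker's inequality,
$$|\mathbb E_\xi\hat d(x)-\mathbb E_{\xi'}\hat d(x)|\le C(mt^{1/\nu})^{1/2}.\tag{5}$$

For each example we find numbers $A$ and $G$ such that, for every $\xi$ in the support and every procedure,
$$\frac1{MK}\sum_{i\ne j}|\xi_i-\xi_j|\ge A,\qquad \mathbb E\{(\xi_0-\xi_1)\hat d(x)\}\le G.$$
The expectation is over both $\xi=\xi_Q$ and the data. A filled half then contributes at least $a_0tA$ to $\bar B^*$ for every draw. It contributes at most $a_0tG$ to the prior mean of $\bar B(\hat d)$.

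**Example 1.** Here $A=4/3$. With probability $1/3$, we have $|\xi_0-\xi_2|=2$ and $|\xi_0-\xi_1|=1$. Otherwise condition on $\xi_0-\xi_2=\pm1$, and by symmetry take the value $1$.

Let $P_+$ and $P_-$ be the data laws for the equally likely cases $\xi_0-\xi_1=2$ and $\xi_0-\xi_1=-1$. They differ only in Study 1. With $L=\mathrm dP_-/\mathrm dP_+$,
$$\tfrac12\{2\mathbb E_+\hat d(x)-\mathbb E_-\hat d(x)\}=\tfrac12+\tfrac12\mathbb E_-[\{1-\hat d(x)\}(1-2/L)]\le\tfrac12+P_-(L>2).$$

Take $t\asymp\Delta$ and $\Delta\le r\le1$. The variable $\log L$ is a sum of $n$ independent terms $Z$ that vanish when $X\notin Q$. They satisfy $|Z|\le Ct$, $\mathbb E_-Z\le Ct^2h^p$, and $\mathbb E_-Z^2\le Ct^2h^p$. For $0<\lambda\le1/t$, we have $e^{\lambda Z}\le1+\lambda Z+C\lambda^2Z^2$. Markov's inequality gives
$$P_-(L>2)\le\exp\{-\lambda\log2+Cr(\lambda+\lambda^2)\}.$$
Choose $\lambda$ to be a sufficiently small constant multiple of $1/r$. Then $P_-(L>2)\le Ce^{-c/r}$. We may thus take $G=\frac13+\frac23(\frac12+Ce^{-c/r})$, which gives
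$$G/A\le1/2+Ce^{-c/r}.\tag{6}$$

**Example 2.** Counting the pairs with exactly one nonzero coordinate gives $A=2J(M-J)/(MK)$. The event $\xi_0\ne0$ has probability $J/M$, and on this event $|\xi_0-\xi_1|$ has conditional mean $1$.

The event $\{\xi_0=0,\ \xi_1\ne0\}$ has probability $A/2$. On this event, reversing $\xi_1$ preserves the prior and affects only Study 1. By (5), we may take $G=J/M+CA(nt^{1/\nu})^{1/2}$. Since $J\le M/2$,
$$\frac GA=\frac{K}{2(M-J)}+C(nt^{1/\nu})^{1/2}\le\frac12+\frac{J-1}M+C(nt^{1/\nu})^{1/2}.\tag{7}$$

**Example 3.** At least half of the pairs have opposite signs, so we may take $A=1$. Pairing $\xi$ with $-\xi$ in (5) gives $G=C(n_+t^{1/\nu})^{1/2}$.

Filling only $\mathcal X_1$ with this example at height $\Delta/a_0$ proves the right bound in Proposition 2. For a procedure that uses only Study 1, (5) applies with $m=n$, which gives the last assertion of that proposition.

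**Combining the halves.** Suppose that $\mathcal X_1$ is filled at height $t_1=\Delta/(a_0A)$ with an example satisfying $G/A\le1/2+g$, where $g\ge0$. Every draw has $\bar B^*\ge\Delta$. If $\mathcal X_2$ is unfilled, then for any procedure some draw has $\bar B(\hat d)\le(1/2+g)\Delta$. Hence
$$\Psi\le1/2+g.\tag{8}$$
The comparisons made for Examples 1 and 2 leave all external contrasts unchanged. For these examples, (8) therefore also holds when those contrasts are disclosed.

If $n_+\ge n_0$, also fill $\mathcal X_2$ with Example 3 at height $t_2=cn_+^{-\nu}\le\Delta$, with $c$ so small that its value of $G$ is at most $1/4$. Every draw now has $\bar B^*\ge\Delta+a_0t_2$, and the same argument gives
$$\Psi\le\frac{(1/2+g)\Delta+a_0t_2/4}{\Delta+a_0t_2}\le\frac12+g-c\Big(\frac{n_+}{n_0}\Big)^{-\nu}.\tag{9}$$

**Right bounds in Theorems 1–3.** In Theorems 1 and 2, $n_+\asymp N$. For Theorem 1, use Example 1 and (6). For Theorem 2, use Example 2 with $J=1$, so that (7) gives $g=C\sqrt r$. In both cases $t_1\asymp\Delta$, which is at most $1/8$ when $\Delta_0$ is small.

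For Theorem 3, use Example 2 with $J=\max(1,\lfloor Mr^\gamma/2\rfloor)$. Then $J\le M/2$, $(J-1)/M\le r^\gamma$, and $A\ge J/K\ge r^\gamma/4$. Since $r\ge1/n_0$, for small $\Delta_0$ we have
$$t_1\le C\Delta r^{-\gamma}\le C\Delta^{2\gamma}\le1/8,\qquad nt_1^{1/\nu}\le Cr^{2\gamma}.$$
Thus (7) gives $g=Cr^\gamma$. In each theorem, the remaining claims follow from (8) and (9). ∎

### B.4 Proofs of the Corollaries

**Corollary 1.** Constants may now depend on $\rho$. Proposition 2 gives $cn_0/K\le n^*\le Cn_0$. For $\rho>1/2$, Theorem 3(b) gives $n^*\ge cn_0$.

Put $r_*=1/K$ if $\rho<1/2$, and $r_*=K^{-\nu/(\nu+\gamma)}$ if $\rho=1/2$. Note that $\nu/(\nu+\gamma)=(4\beta+p)/(6\beta+2p)$. Take $n=\lceil C_1r_*n_0\rceil$ with $C_1$ large. If $n\le n_0$, Theorem 3(a) gives $\Psi\ge\rho$. If $n>n_0$, then $r_*\ge1/(2C_1)$ and the bound $n^*\le Cn_0$ suffices. In either case, $n^*\le Cr_*n_0$.

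It remains to bound $n^*$ from below when $\rho=1/2$. Let $n'=\max(n^*,\lceil n_0/K\rceil)$, so that $n'\le Cn^*$. Since data can be discarded, $\Psi\ge1/2$ at size $n'$. If $n'>n_0$, the bound follows. Otherwise, Theorem 3(a) with $r=n'/n_0$ forces $Cr^\gamma\ge c(Kr)^{-\nu}$, and hence $r\ge cr_*$. ∎

**Corollary 2.** Since $u_i-u_j=(M/K)\tau_{ij}$, we have $\int|u_i|+\int|u_j|\ge\Delta$ for all $i\ne j$. At most one treatment can therefore have $\int|u_i|<\Delta/2$. Apply (4). ∎

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 608–633.

Bian, Y., Zeng, D., Yang, H.-J., Williams, L. M., and Wang, Y. (2026). Integrative learning of individualized treatment rules from multiple studies with partially overlapping treatments. arXiv:2604.10712.

Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: Minimax rate and adaptive classifier. *Annals of Statistics*, 49, 100–128.

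Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: Exact risk conversion and minimax adaptation. arXiv:2611.08876.

Fan, J., Gao, C., and Klusowski, J. M. (2023). Robust transfer learning with unreliable source data. arXiv:2310.04606.

Gao, D., Wang, Y., and Zeng, D. (2024). Fusing individualized treatment rules using secondary outcomes. *AISTATS*, PMLR 238.

Gupta, V. and Kallus, N. (2022). Data pooling in stochastic optimization. *Management Science*, 68, 1595–1615.

Higgins, J. P. T. and Whitehead, A. (1996). Borrowing strength from external trials in a meta-analysis. *Statistics in Medicine*, 15, 2733–2749.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 13–18.

Koch, B., Chou, W., Bibaut, A., and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

Qiu, X., Zeng, D., and Wang, Y. (2018). Estimation and evaluation of linear individualized treatment rules to guarantee performance. *Biometrics*, 74, 517–528.

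Qiu, X., Zeng, D., and Wang, Y. (2024). Integrative learning to combine individualized treatment rules from multiple randomized trials. In *Statistics in Precision Health*. Springer.

Reeve, H. W. J., Cannings, T. I., and Samworth, R. J. (2021). Adaptive transfer learning. *Annals of Statistics*, 49, 3618–3649.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

Wang, X. and Ning, Y. (2025). Transfer learning for classification under decision rule drift with application to optimal individualized treatment rule estimation. arXiv:2508.20942.
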